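# On Recovering the Noise Distribution from Receiver Operating Characteristic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal *ROC* curves for detecting a shift in additive noise determine the noise. Consider two densities on the line that are locally bounded away from zero and have eventually monotone tails, but are otherwise arbitrary. The main theorem states that if their *ROC* curves agree for all sufficiently large shifts, then they are translates of each other, unless both tails are exponential up to a bounded recurrent factor. For two unimodal densities, agreement for all shifts suffices with no condition on the tails. In both classes it follows that the *ROC* curves are all symmetric exactly when the noise is symmetric. Examples show that neither tail condition can be dropped from the main theorem. They also show that equality of the two Kullback-Leibler divergences at every shift does not imply symmetry, even for log-concave noise.

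**Key words and phrases:** Additive noise, identifiability, Kullback-Leibler divergence, phase retrieval, *ROC*, symmetry.

**1. Introduction.** In the additive model of signal detection [7], an observer sees either a *noise* variable $Y$ with probability density function (pdf) $f$, or a *signal* variable $Y+d$, where $d>0$ is the signal strength. Every decision rule has a false positive proportion and a true positive proportion. The receiver operating characteristic (*ROC*) curve of the ideal observer gives the largest value of the second for each bound on the first:

$$ROC^f_d(t)=\sup\Big\{\int\tau(x)f(x-d)\,dx:\ 0\le\tau\le1,\ \int\tau(x)f(x)\,dx\le t\Big\},\qquad 0\le t\le1 .$$

This curve is always concave. If it starts above the origin, we join it to the origin by a vertical segment. It is *symmetric* if it is unchanged by the reflection $(a,b)\mapsto(1-b,1-a)$ in the negative diagonal.

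The Kullback-Leibler divergence (KLD) between two pdfs is $I(f_1|f_2)=\int f_1\ln(f_1/f_2)$. We identify pdfs that agree almost everywhere (a.e.), write $\check f(x)=f(-x)$, and call $f$ *symmetric* if $\check f$ is a translate of $f$. A pdf is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to the right of it. Lebesgue measure is denoted by $|\cdot|$.

Translating $f$ changes none of its *ROC* curves. We ask whether anything else about $f$ is lost. Theorem 5 shows that nothing else is lost among pdfs that are locally bounded away from zero and have eventually monotone tails, provided one tail is not of a special exponential form. No smoothness, moment or unimodality assumption is made, and only strong signals are used.

**2. Examples and motivation.** If $f$ is log-concave, the ideal observer uses a single threshold, and $ROC_d^f(t)=S(S^{-1}(t)-d)$, where $S$ is the survival function of $Y$. Fixing $t$ and varying $d$ then traces out $S$.

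Outside this class the problem is different. For Cauchy noise the optimal rules generally use two thresholds, and for a mixture they may use many. The *ROC* curve records only the distribution of the likelihood ratio. It does not record where the thresholds lie, or how many there are. Table 1 lists some noise distributions that can nevertheless be recovered. In it, $\mathcal M$ is the class of pdfs that are locally bounded away from zero and have eventually monotone tails.

Table 1: Noise distributions determined, up to translation, by their *ROC* curves

| noise | determined among | signals used | result |
|---|---|---|---|
| finite mixtures of normal, Student or logistic pdfs | $\mathcal M$ | large $d$ | Theorem 5 |
| any unimodal pdf | unimodal pdfs | all $d$ | Theorem 6(a) |
| gamma, lomax, beta | pdfs positive exactly on an interval | all $d$ | Theorem 6(b) |
| finite mixtures of shifts of a Laplace pdf | $\mathcal M$ | large $d$ | Theorem 6(c) |

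Our starting point is the work of Bhattacharya and Hughes. In [3] they show that a symmetric *ROC* curve has equal KLDs. In [4] they relate two types of asymmetry to the order of the KLDs, with the aim of learning about the unobserved signal and noise variables. A single curve can say little about these variables, since its symmetry amounts only to an involution that exchanges them [9]. It is therefore natural to use all signal strengths, for which

$$\text{symmetric noise}\ \Longrightarrow\ \text{symmetric } ROC \text{ curves}\ \Longrightarrow\ \text{equal KLDs}.$$

The first implication is Theorem 3 of [12], stated there for $f$-divergences. We reverse it under the conditions of Corollary 7, and show that it cannot be reversed in general. We also show that the second cannot be reversed, even for log-concave noise.

The closest recovery results known to us assume a special shape. Symmetric log-concave noise is constructed from its family of curves in [2]. The main theorem of [5] recovers an essentially continuous log-concave pdf, in any dimension, from the distribution of its score. A symmetric unimodal pdf is recovered from the overlaps $\int\min\{f(x),f(x+d)\}\,dx$ in [14]. Our question is also a weighted form of the covariogram problem, which is solved for planar convex bodies in [1]. The set here is the region under the graph of $\ln f$, which is unbounded and need not be convex.

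**3. Main results.** Put $\rho=f(Y+d)/f(Y)$, and let $\mathcal S$ be the complex strip $0<\operatorname{Re}s<1$. For real $d$, $\lambda>0$ and $s\in\mathcal S$, define

$$C_f(d,\lambda)=\int\min\{f(x),\lambda f(x+d)\}\,dx,\qquad A_f(d,s)=\int f(x)^{1-s}f(x+d)^s\,dx .$$

We begin with some standard facts.

**Lemma 1.** (i) For fixed $d$, each of the following determines the others: $ROC_d^f$, the function $C_f(d,\cdot)$, the distribution of $\rho$, and the function $A_f(d,\cdot)$ on $\operatorname{Re}s=1/2$. (ii) The reflection of $ROC_d^f$ in the negative diagonal is $ROC^f_{-d}=ROC_d^{\check f}$.

**Proof.** (i) Minimizing over $\tau$ pointwise gives $C_f(d,\lambda)=\min_t\{1-ROC_d^f(t)+\lambda t\}$, and a concave curve is determined by its supporting lines. Next, $C_f(d,\lambda)=E\min(1,\lambda\rho)$, and these expectations determine the distribution of $\rho$. Finally, $A_f(d,\frac12+it)=E[\rho^{1/2}e^{it\ln\rho};\rho>0]$. By uniqueness of Fourier transforms, this determines the distribution on $(0,\infty)$, and hence also the mass at $0$.

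(ii) Exchanging signal with noise and $\tau$ with $1-\tau$ reflects the curve. A translation identifies the result with $ROC_{-d}^f$, and the map $x\mapsto-x$ identifies this with $ROC_d^{\check f}$. $\square$

**Definition 1.** The class $\mathcal M$ consists of the pdfs that are bounded away from zero on each bounded interval and, for some $T$, are nondecreasing on $(-\infty,-T]$ and nonincreasing on $[T,\infty)$.

The right tail of $f$ is *recurrent exponential* if there are $\kappa>0$, $\ell>0$ and $x_0$ such that $e^{\kappa x}f(x)$ has the same essential range on every interval of length $\ell$ in $[x_0,\infty)$. The left tail is recurrent exponential if the right tail of $\check f$ is. $\square$

An exponential multiplied by a periodic function is such a tail. For $f\in\mathcal M$ the condition is very restrictive. It forces $e^{\kappa x}f(x)$ to lie eventually between two positive constants. If $e^{\kappa x}f(x)$ has a limit, it forces $f(x)=ce^{-\kappa x}$ *exactly* for all large $x$. Thus the tails of the mixtures in the first row of Table 1 are not recurrent exponential.

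The proof of the main theorem has two stages. The first recovers the tails.

**Lemma 2.** (a) Let $f,g\in\mathcal M$ and $ROC_d^f=ROC_d^g$ for all $d\ge d_0$. Then some translate of $g$ equals $f$ outside a bounded interval. (b) If $f,g$ are unimodal and $ROC_d^f=ROC_d^g$ for all $d>0$, then $g$ is a translate of $f$.

**Proof.** (a) Choose $y_0>0$ so that $\{f>y\}$ and $\{g>y\}$ are nonempty intervals for $0<y\le y_0$. Let $a_f(y)$ and $b_f(y)$ be the left and right ends of $E_y=\{f>y\}$, and put $w_f=b_f-a_f$. The functions $-a_f$, $b_f$ and $w_f$ are nonincreasing and right-continuous. Also $\int_0^{y_0} w_f\le1$, and $w_f(y)\to\infty$ as $y\to0$. For $1\le\lambda\le2$ put

$$e_f(y)=b_f(y/\lambda)-b_f(y).$$

This is integrable, since $0\le e_f(y)\le w_f(y/\lambda)$. We use the same notation for $g$.

We have $C_f(d,\lambda)=\int_0^\infty|E_y\cap(E_{y/\lambda}-d)|\,dy$. Let $d_1=\max\{d_0,w_f(y_0/2),w_g(y_0/2)\}$ and $d>d_1$. Levels $y>y_0$ contribute nothing, because $E_y$ and $E_{y/\lambda}$ then lie in $E_{y_0/2}$. At the other levels, $E_y\subset E_{y/\lambda}$ are intervals. Hence

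$$C_f(d,\lambda)=\int_0^{y_0}\big\{(e_f+w_f-d)_+-(e_f-d)_+\big\}\,dy. \tag{1}$$

The same formula holds for $g$, and $C_f(d,\lambda)=C_g(d,\lambda)$ by Lemma 1.

Take $\lambda=1$ and differentiate from the right in $d$. This gives $|\{w_f>d\}|=|\{w_g>d\}|$ for all $d>d_1$. By monotonicity, $w_f=w_g$ wherever either exceeds $d_1$. After decreasing $y_0$ and redefining $d_1$ accordingly, we may assume that $w_f=w_g=w$ on $(0,y_0]$.

Now fix $\lambda\in(1,2]$. Differentiating (1) gives, for $d>d_1$,

$$|\{e_f+w>d\}|-|\{e_g+w>d\}|=|\{e_f>d\}|-|\{e_g>d\}|. \tag{2}$$

Let $J_y=[\min(e_f(y),e_g(y)),\max(e_f(y),e_g(y)))$. The function $e_f+w=b_f(y/\lambda)-a_f(y)$ is nonincreasing, and so is $e_g+w$. The two sets on the left of (2) are therefore nested, and the absolute value of the left side *equals* $|\{y:d-w(y)\in J_y\}|$. The absolute value of the right side is *at most* $|\{y:d\in J_y\}|$. Integrating over $d>D$, where $D>d_1$, we obtain

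$$\int_0^{y_0}|J_y\cap(D-w(y),\infty)|\,dy\ \le\ \int_0^{y_0}|J_y\cap(D,\infty)|\,dy\ <\ \infty .$$

So, for a.e. $y$, the set $J_y\cap(D-w(y),D)$ is null for every rational $D>d_1$. When $w(y)>d_1$, the intervals $(D-w(y),D)$ cover $[0,\infty)$, and hence $e_f(y)=e_g(y)$. By right-continuity this holds at every point of the interval $(0,y_1)=\{w>d_1\}$.

Thus $b_f-b_g$ has the same value at $y$ and at $y/\lambda$ whenever $y<y_1$ and $1<\lambda\le2$. It is therefore constant on $(0,y_1)$, and we translate $g$ to make the constant zero. Since the widths agree, so do the left ends. Hence $\min(f,y_1)=\min(g,y_1)$ a.e., which proves (a).

(b) Adjoin a fixed mode of $f$ to every $E_y$, and do likewise for $g$. The argument then applies with $y_0=\infty$ and $d_1=0$. In this case $y_1$ is the essential supremum of both pdfs, so the translate of $g$ equals $f$. $\square$

In the second stage, the known tail is used to probe the middle of the distribution. We need four classical facts.

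- (F1) An entire function that is a quotient of two entire functions of exponential type is of exponential type. An $L^2$ function whose Fourier transform extends to an entire function of exponential type has bounded support [10].
- (F2) For two nonzero integrable functions with bounded supports, the right end of the support of their convolution is the sum of the right ends of their supports [15].
- (F3) If the Laplace transform of a nonnegative function has a finite abscissa of convergence, then it is singular at that real point [16, Chapter II].
- (F4) If $\phi\ge0$ has Laplace transform asymptotic to $cz^{-m}$ as $z\downarrow0$, with $c>0$ and $m$ a positive integer, then $\int_0^x\phi\sim cx^m/m!$ as $x\to\infty$ [6, Section XIII.5].

Let $k\in L^1[0,\ell]$, and let $\phi$ be a measurable function on $[0,\infty)$ with $|\phi(x)|\le Be^{\gamma x}$. Both may be complex valued. Write

$$(k\star\phi)(d)=\int_0^\ell k(x)\phi(x+d)\,dx,\qquad \mathcal L\phi(z)=\int_0^\infty e^{-zx}\phi(x)\,dx .$$

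The function $k\star\phi$ is continuous. For $\operatorname{Re}z>\gamma$, Fubini's theorem gives

$$\mathcal L(k\star\phi)=M\,\mathcal L\phi-N, \tag{3}$$

where

$$M(z)=\int_0^\ell k(x)e^{zx}dx,\qquad N(z)=\int_0^\ell k(x)\int_0^xe^{z(x-y)}\phi(y)\,dy\,dx$$

are entire functions of exponential type. The next lemma is a version of the small solutions theorem for delay equations [8].

**Lemma 3.** Suppose $k\ne0$ and $k\star\phi=0$ on $[0,\infty)$. Then $\mathcal L\phi=N/M$ is meromorphic in the plane. Moreover, $\phi=0$ a.e. on $(\ell,\infty)$ if either (i) $\mathcal L\phi$ is entire, or (ii) $\phi=0$ a.e. on some interval of length $\ell$ in $[0,\infty)$.

**Proof.** The first statement follows from (3).

(i) Applying (F1) to $e^{-(\gamma+1)x}\phi(x)$ shows that $\phi$ has bounded support. Suppose $\phi\neq0$, and extend it by zero to the negative axis. Let $\beta$ be the right end of its support, and let $\alpha$ be the left end of the support of $k$. By (F2), the support of $k\star\phi$ has right end $\beta-\alpha$. Hence $\beta\le\alpha\le\ell$.

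(ii) If $\phi=0$ on $[D,D+\ell]$, apply (3) to $\phi(D+\cdot)$. For this function $N=0$, so it vanishes a.e. Thus $\phi$ has bounded support, and (i) applies. $\square$

Many tails satisfy one convolution equation, for example any finite sum of exponentials. The *ROC* curves will supply an equation for every complex power of the tail, and this is far more restrictive.

**Lemma 4.** Let $h:[0,\infty)\to(0,\infty)$ be nonincreasing and tend to $0$. Let $f_0,g_0$ be distinct positive elements of $L^1[0,\ell]$, and put $k_s=g_0^{1-s}-f_0^{1-s}$. Suppose that $k_s\star h^s=0$ on $[0,\infty)$ for all $s\in\mathcal S$. Then, for some $\kappa>0$, the function $e^{\kappa x}h(x)$ has the same essential range on every interval of length $\ell$ in $[2\ell,\infty)$.

**Proof.** *Step 1: the rate of decay.* Let $\kappa=-\limsup_{x\to\infty}x^{-1}\ln h(x)$, so that $0\le\kappa\le\infty$. If $\kappa=\infty$, then $\mathcal Lh^{1/2}$ is entire. Since $k_{1/2}\ne0$ and $h>0$, this contradicts Lemma 3. So $\kappa<\infty$. Put

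$$p(x)=e^{\kappa x}h(x),\qquad K_s(x)=e^{-\kappa sx}k_s(x).$$

Then $K_s\star p^s=0$ and $\limsup x^{-1}\ln p(x)=0$. Monotonicity of $h$ gives

$$p(x')\le e^{\kappa(x'-x)}p(x)\qquad\text{for }x'\ge x. \tag{4}$$

We claim that $\ln p(x)=o(x)$. The integral $\mathcal Lp^{1/2}(z)$ converges for $z>0$. Suppose it converged at some $z=-\epsilon<0$. Integrating over $[x-1,x]$ and using (4) would show that $p(x)^{1/2}e^{\epsilon x}$ is bounded, contrary to the value of the upper limit. Hence the abscissa of convergence is $0$.

By (F3) and Lemma 3, the origin is a pole, say of order $m\ge1$. By (F4), $\int_0^xp^{1/2}\sim c'x^m$ with $c'>0$. For each $\epsilon>0$, the average of $p^{1/2}$ over $[x,(1+\epsilon)x]$ therefore stays above a positive constant for large $x$. By (4), $p(x)\ge c_\epsilon e^{-\kappa\epsilon x}$ for large $x$, with $c_\epsilon>0$. This proves the claim.

It follows that $P(s,z)=\mathcal Lp^s(z)$ is holomorphic for *all* complex $s$ and $\operatorname{Re}z>0$.

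*Step 2: the poles do not move with $s$.* Let $M(s,z)$ and $N(s,z)$ be the functions in (3) for $k=K_s$ and $\phi=p^s$. They are holomorphic on $\mathcal S\times\mathbb C$, and $MP=N$ when $\operatorname{Re}z>0$. Let $\Omega=\{z:M(\frac12,z)\ne0\}$. This set is connected, since its complement is discrete. We use a classical argument of Hartogs. For $z\in\Omega$ and $s$ near $\frac12$, expand

$$\frac{N(s,z)}{M(s,z)}=\sum_{n\ge0}c_n(z)\,(s-\tfrac12)^n. \tag{5}$$

Each $c_n$ is holomorphic on $\Omega$. By Cauchy's estimates, the functions $|c_n|^{1/n}$, $n\ge1$, are uniformly bounded on each compact subset of $\Omega$.

Let $U$ be the set of points of $\Omega$ near which $|c_n|^{1/n}\to0$ uniformly. It is open. It contains $\Omega\cap\{\operatorname{Re}z>0\}$, because $P$ is entire in $s$ there. It is also closed in $\Omega$. Indeed, given a limit point $z^*\in\Omega$, choose three concentric closed discs in $\Omega$, centered at a nearby point of $U$, such that the convergence is uniform on the smallest and $z^*$ is interior to the middle one. Hadamard's three circles inequality gives uniform convergence on the middle disc.

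Hence $U=\Omega$, and the series (5) defines a holomorphic function $\tilde P$ on $\mathbb C\times\Omega$. By the identity theorem, $M\tilde P=N$ on $\mathcal S\times\Omega$. So, for each $s\in\mathcal S$ with $K_s\ne0$, every pole of $\mathcal Lp^s$ is a zero of $M(\frac12,\cdot)$.

*Step 3: one kernel annihilates every power.* Let $z_j$ be the zeros of $M(\frac12,\cdot)$, with multiplicities $m_j$. Each function $s\mapsto\partial_z^{m_j}M(s,z_j)$ is holomorphic and is nonzero at $s=\frac12$. So is $s\mapsto M(s,z)$ for a fixed $z\in\Omega$. Hence, for all $s\in\mathcal S$ outside a countable set, $K_s\ne0$ and $M(s,\cdot)$ vanishes at each $z_j$ to order at most $m_j$. For such $s$, Step 2 shows that $M(\frac12,z)\,\mathcal Lp^s(z)$ is entire in $z$.

Put $\phi_s=K_{1/2}\star p^s$. By (3), $\mathcal L\phi_s$ is entire. Also $K_s\star\phi_s=K_{1/2}\star(K_s\star p^s)=0$. Lemma 3(i) now gives

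$$(K_{1/2}\star p^s)(d)=0\qquad\text{for }d\ge\ell. \tag{6}$$

By continuity, (6) holds for every $s\in\mathcal S$.

*Step 4: recurrence.* Fix $d\ge\ell$ and take $s=\frac12+it$. As a function of $t$, the left side of (6) is the Fourier transform of the image of the signed measure $K_{1/2}(x)p(x+d)^{1/2}dx$ under $x\mapsto\ln p(x+d)$. This image is therefore zero. Thus, for every open set $G$, the function

$$\psi(x)=p(x+\ell)^{1/2}\,\mathbf 1\{p(x+\ell)\in G\}$$

satisfies $K_{1/2}\star\psi=0$ on $[0,\infty)$. By Lemma 3(ii), if $p$ avoids $G$ a.e. on one interval of length $\ell$ in $[2\ell,\infty)$, then it avoids $G$ a.e. on all of $[2\ell,\infty)$. This is the assertion about essential ranges. Finally, $\kappa=0$ is impossible, because $h$ is positive, nonincreasing and tends to $0$. $\square$

We can now prove the main result.

**Theorem 5.** Let $f,g\in\mathcal M$, and suppose that at least one tail of $f$ is not recurrent exponential. If $ROC_d^f=ROC_d^g$ for all sufficiently large $d$, then $g$ is a translate of $f$.

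**Proof.** By Lemma 2(a), we may translate $g$ and choose $T$ so that $f=g$ outside $[-T,T]$, with $f$ monotone on each of the two remaining half-lines. Both pdfs are at least some $c>0$ on $[-T,T]$. Choose $d_2>2T$ so that, for $d\ge d_2$, the *ROC* curves agree and $f(x\pm d)<c$ whenever $|x|\le T$.

By Lemma 1, for $d\ge d_2$ and $s\in\mathcal S$, the quantity

$$E[\rho^s;\rho<1]=\int f(x)^{1-s}f(x+d)^s\,\mathbf 1\{f(x+d)<f(x)\}\,dx$$

is unchanged when $f$ is replaced by $g$. We compare the two integrands. If neither $x$ nor $x+d$ lies in $[-T,T]$, they are equal. If $x+d\in[-T,T]$, both indicators are $0$. If $x\in[-T,T]$, both indicators are $1$ and $g(x+d)=f(x+d)$. Therefore

$$\int_{-T}^T\{g(x)^{1-s}-f(x)^{1-s}\}\,f(x+d)^s\,dx=0,\qquad d\ge d_2,\ s\in\mathcal S. \tag{7}$$

Suppose $f\ne g$. Apply Lemma 4 with $\ell=2T$, $f_0(x)=f(x-T)$, $g_0(x)=g(x-T)$ and $h(x)=f(x+d_2-T)$. It shows that the right tail of $f$ is recurrent exponential. By Lemma 1(ii), the same argument applies to $\check f$ and $\check g$, so the left tail is recurrent exponential too. This contradicts the hypothesis. $\square$

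The next theorem treats some important cases that Theorem 5 leaves out. The proof of (c) adapts the uniqueness argument for plane sets with two given projections, a subject that goes back to [11].

**Theorem 6.** The pdf $g$ is a translate of $f$ in each of the following cases.

(a) Both are unimodal, and $ROC_d^f=ROC_d^g$ for all $d>0$.

(b) Each is positive on an interval and zero elsewhere, the interval of $f$ has a finite end, and $ROC_d^f=ROC_d^g$ for all $d>0$.

(c) Both belong to $\mathcal M$, and $ROC_d^f=ROC_d^g$ for all large $d$. In addition, for some $\kappa,\kappa'>0$, the function $e^{\kappa x}f(x)$ is nondecreasing and is constant near $+\infty$, while $e^{-\kappa'x}f(x)$ is nonincreasing and is constant near $-\infty$.

**Proof.** (a) This is Lemma 2(b).

(b) By reflection, assume that the right end $b$ is finite. Then $\Pr(\rho=0)=\Pr(b-Y<d)>0$ for all $d>0$. So the interval of $g$ also has a finite right end, and the distance from the noise to that end has the same distribution under both pdfs.

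(c) Translate $g$ as in the proof of Theorem 5, and put $\Delta(x,y)=\mathbf 1\{y<g(x)\}-\mathbf 1\{y<f(x)\}$ for $y>0$. The derivation of (7) is still valid. For large $d$ it reads

$$\iint\Delta(x,y)\,(ye^{\kappa x})^{-s}\,dx\,dy=0,\qquad s\in\mathcal S .$$

By uniqueness of Fourier transforms, the image of $\Delta\,dx\,dy$ under $ye^{\kappa x}$ is zero. By reflection, so is its image under $ye^{-\kappa'x}$. Define, with values in $[-\infty,\infty]$,

$$\xi(u)=\inf\{x:e^{\kappa x}f(x)\ge u\},\qquad\eta(v)=\sup\{x:e^{-\kappa'x}f(x)\ge v\}.$$

The hypotheses make $f$ continuous. Hence $\xi(ye^{\kappa x})<x<\eta(ye^{-\kappa'x})$ when $y<f(x)$, and both inequalities are reversed when $y>f(x)$. The bounded function

$$W(x,y)=\arctan\xi(ye^{\kappa x})-\arctan\eta(ye^{-\kappa'x})$$

therefore satisfies $W\Delta>0$ a.e. on $\{\Delta\ne0\}$. But $\iint W\Delta=0$, because both images vanish. So $\Delta=0$ a.e. $\square$

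**Corollary 7.** (a) Let $f\in\mathcal M$ have a tail that is not recurrent exponential. Then $f$ is symmetric if and only if $ROC_d^f$ is symmetric for all sufficiently large $d$. (b) Let $f$ be unimodal, or let it satisfy the conditions placed on $f$ in Theorem 6(b) or (c). Then $f$ is symmetric if and only if $ROC_d^f$ is symmetric for all $d>0$.

**Proof.** By Lemma 1(ii), $ROC_d^f$ is symmetric exactly when it equals $ROC_d^{\check f}$. This holds for every $d$ if $f$ is symmetric. For the converse, take $g=\check f$ in Theorem 5 or Theorem 6. $\square$

**4. Counterexamples.** The first three examples concern the hypotheses of Theorem 5. The fourth concerns the KLDs.

**Example A (monotone tails are needed).** *There is a smooth, positive, asymmetric pdf, with tails of order $x^{-2}$, all of whose ROC curves are symmetric.* The construction uses a factor with a negative coefficient, as in the theory of homometric sets [13].

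Let $\chi$ be a smooth function with period $1$ and values in $[0,1]$, equal to $0$ near $0$ and to $1$ near $\frac12$. Let $H$ equal $0$ on $(-\infty,0]$, $\chi$ on $[0,\frac72]$, and $1$ on $[\frac72,\infty)$. With $v_n=(n+1)^{-2}$, let $\phi$ be the even pdf proportional to

$$1-\sum_{n\ge0}(v_n-v_{n+1})\,H(|x|-7n-2).$$

It is smooth and positive, with tails of order $x^{-2}$. The line is covered by closed intervals of length at least $3$, within each of which $\phi$ has period $1$. Such an interval containing $x-2$ also contains $x$ or $x-3$. Hence $\phi(x-2)$ equals $\phi(x)$ or $\phi(x-3)$. It follows that

$$f(x)=\phi(x)-\phi(x-2)+\phi(x-3)$$

always equals one of $\phi(x)$ and $\phi(x-3)$. So $f$ is a smooth positive pdf with tails of order $x^{-2}$. The same cancellation gives

$$f(x)^s=\phi(x)^s-\phi(x-2)^s+\phi(x-3)^s .$$

Let $\operatorname{Re}s=\frac12$. The $L^2$ Fourier transform of $f^s$ at frequency $\zeta$ is $1-e^{2i\zeta}+e^{3i\zeta}$ times that of the even function $\phi^s$. Its modulus is therefore even in $\zeta$. Since $A_f(\cdot,s)$ is the autocorrelation of $f^s$, we get $A_f(d,s)=A_f(-d,s)$. By Lemma 1, every $ROC_d^f$ is symmetric.

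The characteristic function of $\phi$ is real, and is nonzero near $0$. If $f$ were symmetric about $\mu$, then $e^{-i\mu\zeta}(1-e^{2i\zeta}+e^{3i\zeta})$ would be real near $0$, and hence for all real $\zeta$. The masses $1,-1,1$ at the points $0,2,3$ would then be symmetric about $\mu$, which is false.

**Example B (the exponential exception is needed).** *There are two pdfs in $\mathcal M$ with the same Laplace tails, not translates of each other, whose ROC curves agree for all large $d$.*

The map $(\alpha,\beta)\mapsto(x,y)=(\ln(\alpha/\beta),\alpha\beta)$ takes the positive quadrant onto the upper half-plane. It satisfies $dx\,dy=2\,d\alpha\,d\beta$, $ye^x=\alpha^2$ and $ye^{-x}=\beta^2$. Take four small discs of equal radius, centered at $(2,1)$, $(3,1)$, $(3,4)$ and $(2,4)$. Their images lie over disjoint $x$-intervals, and each is the region between a lower and an upper graph.

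Choose a continuous positive function that contains the four lower graphs and equals $e^{-|x|}$ outside some interval $[-T,T]$ containing those $x$-intervals. Form $f$ by switching to the upper graphs for the first and third discs. Form $g$ by doing so for the second and fourth. The centers are the corners of a rectangle, so the two pairs of discs project the same measure on the $\alpha$-axis, and also on the $\beta$-axis.

With $\Delta$ as in the proof of Theorem 6, for $d>2T$ we have

$$C_g(d,\lambda)-C_f(d,\lambda)=\iint\Delta\,\mathbf 1\{ye^x<\lambda e^{-d}\}+\lambda\iint\Delta\,\mathbf 1\{\lambda ye^{-x}<e^{-d}\}=0 .$$

Also $\int f=\int g$, so the same constant normalizes both. They are distinct and have identical exponential tails, so they are not translates.

**Example C (strong signals are needed).** Fix $D>0$. Take a member of $\mathcal M$ that is constant on a long interval. Add a bump at a distance greater than $D$ from both ends of that interval, and normalize. For $0<d\le D$, the bump is compared only with itself and with the constant level. Moving it slightly therefore leaves $C_f(d,\lambda)$, and hence $ROC_d^f$, unchanged. So no bounded range of signal strengths suffices in Theorem 5.

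**Example D (the KLDs do not detect symmetry).** *There is an asymmetric, strictly log-concave pdf $f$ such that, with $f_d=f(\cdot-d)$, we have $I(f_d|f)=I(f|f_d)$ for every $d$, while $ROC_d^f$ is asymmetric for all $d$ outside a discrete set.*

For large $\omega$, put $\omega_j=\omega+j/2$ for $j=0,1,2$, and $\epsilon=\omega^{-3}$. Let $f$ be proportional to $e^{-V}$, where

$$V(x)=\frac{x^2}2+\epsilon q(x),\qquad q(x)=\sum_{j=0}^2\cos(\omega_jx+\theta_j).$$

Then $V''\ge1-3\epsilon(\omega+1)^2>0$. Choose the phases to minimize $Z(\theta)=Ee^{-\epsilon q(X)}$, where $X$ is standard normal.

We have $E\cos(uX+v)=e^{-u^2/2}\cos v$. Hence, as $\omega\to\infty$ and uniformly in $\theta$,

$$Z(\theta)=1+\frac{\epsilon^2}2\Big\{\frac32+Q(\theta)\Big\}+o(\epsilon^2),$$

where $r=e^{-1/8}$ and

$$Q(\theta)=r\cos(\theta_1-\theta_0)+r\cos(\theta_2-\theta_1)+r^4\cos(\theta_2-\theta_0).$$

If all phases are multiples of $\pi$, then $Q\ge\min(-r^4,\,r^4-2r)$. At $(0,2\pi/3,4\pi/3)$ we have $Q=-r-r^4/2$, which is smaller because $2/3<r^3<1$. So, for large $\omega$, the minimizer has $\sin\theta_j\ne0$ for some $j$, and $V$ is not even. Since $V(\mu+x)-V(\mu-x)=2\mu x+O(1)$, there is no other possible center of symmetry. Thus $f$ is asymmetric.

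At the minimizer $\partial Z/\partial\theta_j=0$, which says that $E\sin(\omega_jY+\theta_j)=0$ for each $j$. Then $EV'(Y)=0$ gives $EY=0$. Consequently

$$I(f_d|f)=E\{V(Y+d)-V(Y)\}=\frac{d^2}2+\epsilon\sum_{j=0}^2(\cos\omega_jd-1)\,E\cos(\omega_jY+\theta_j).$$

This is even in $d$, and $I(f|f_d)=I(f_{-d}|f)$. So the two KLDs are always equal.

By Corollary 7 and Lemma 1, there is an $s$ with $\operatorname{Re}s=\frac12$ for which $A_f(d,s)-A_f(-d,s)$ is not identically zero in $d$. The integral defining $A_f$ converges locally uniformly for complex $d$, so this difference is entire. Its zeros are therefore discrete, and $ROC_d^f$ is asymmetric at every other $d$.

**5. Final comments.** One *ROC* curve does not identify the distributions behind it. Under the conditions of Theorem 5, the curves for strong signals identify all of the noise except its location, however irregular the middle of the distribution may be. Their symmetry is then equivalent to symmetry of the noise. By Example D, the pair of KLDs proposed in [4] as a summary of shape does not retain this information, even when it is known at every signal strength.

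The theorem also applies to extremes. Consider the moving maximum process $\max_iU_if(x-T_i)$, where $(U_i,T_i)$ is a Poisson process with intensity $u^{-2}du\,dt$. The probability that it is at most $1$ at $x=0$ and at most $1/\lambda$ at $x=d$ is $\exp\{C_f(d,\lambda)-1-\lambda\}$. So, among kernels satisfying the conditions of Theorem 5, the bivariate distributions at large lags determine the whole process.

Two questions remain open. When both tails are recurrent exponential, large $d$ need not suffice, but we do not know whether *all* $d$ together always determine $f$ within $\mathcal M$. Also, Theorem 5 assumes monotone tails for both pdfs. Example A shows that this cannot be dropped for both, but we do not know whether it can be dropped for $g$ alone.

**References**

[1] Averkov, G. and Bianchi, G. (2009), Confirmation of Matheron's conjecture on the covariogram of a planar convex body, *Journal of the European Mathematical Society*, **11**, 1187-1202.

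[2] Awan, J. and Dong, J. (2022), Log-concave and multivariate canonical noise distributions for differential privacy, *Advances in Neural Information Processing Systems*, **35**.

[3] Bhattacharya, B. and Hughes, G. (2011), Symmetry of receiver operating characteristic curves and Kullback-Leibler divergences between the signal and noise populations, *Journal of Mathematical Psychology*, **55**, 365-367.

[4] Bhattacharya, B. and Hughes, G. (2015), On shape properties of the receiver operating characteristic curve, *Statistics and Probability Letters*, **103**, 73-79.

[5] Cordero-Erausquin, D. and Klartag, B. (2015), Moment measures, *Journal of Functional Analysis*, **268**, 3834-3866.

[6] Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

[7] Green, D. M. and Swets, J. A. (1966), *Signal Detection Theory and Psychophysics*, Wiley, New York.

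[8] Henry, D. (1970), Small solutions of linear autonomous functional differential equations, *Journal of Differential Equations*, **8**, 494-501.

[9] Killeen, P. R. and Taylor, T. J. (2004), Symmetric receiver operating characteristics, *Journal of Mathematical Psychology*, **48**, 432-434.

[10] Levin, B. Ya. (1996), *Lectures on Entire Functions*, American Mathematical Society, Providence.

[11] Lorentz, G. G. (1949), A problem of plane measure, *American Journal of Mathematics*, **71**, 417-426.

[12] Nielsen, F. (2019), On the Kullback-Leibler divergence between location-scale densities, arXiv:1904.10428.

[13] Rosenblatt, J. and Seymour, P. D. (1982), The structure of homometric sets, *SIAM Journal on Algebraic and Discrete Methods*, **3**, 343-350.

[14] Strokorb, K., Ballani, F. and Schlather, M. (2015), Tail correlation functions of max-stable processes, *Extremes*, **18**, 241-271.

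[15] Titchmarsh, E. C. (1926), The zeros of certain integral functions, *Proceedings of the London Mathematical Society* (2), **25**, 283-302.

[16] Widder, D. V. (1941), *The Laplace Transform*, Princeton University Press, Princeton.
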